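# Statistically optimal tomography of arbitrary pure states with few local measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tomography experiments usually measure each qubit separately, and benefit from using few measurement settings. We show that for pure states these two restrictions together cost nothing in asymptotic accuracy. For $n$ qubits and $d=2^n$, we construct a random nonadaptive design of $O(\log d)$ product bases. For any pure state, with high probability, its asymptotic mean square error is within a factor $1+\delta$ of the minimax error of unrestricted collective measurements. An explicit estimator reaches infidelity $\epsilon$ from $(1+\delta)d/\epsilon+e^{(1+\delta)n}/\sqrt\epsilon$ copies. Earlier guarantees of order $d/\epsilon$ for arbitrary pure states used entangling gates or exponentially many settings. The result holds even though the Fisher information can have exponentially small eigenvalues: among designs with $d^{o(1)}$ product bases, the best worst-case value of the smallest one is $(2/e)^{n+o(n)}$. For each fixed rank $r\geq2$, every such design is exponentially inefficient at some state.

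## 1. Introduction

Quantum state tomography is the standard way of validating the preparation of an entangled state. In multiple ions tomography (MIT) [1] each of $n$ ions is measured separately, and the experiment runs through all $3^n$ Pauli settings. Its cost depends on the number $N$ of copies and on the number $k$ of settings. For pure states in dimension $d=2^n$, the best collective measurement on all copies has worst-case mean infidelity $(d-1)/(N+d)$ [2]. Compressed sensing from Pauli expectations [3, 4] lowers the number of settings to about $d$, but needs about $d^2$ copies.

Acharya, Kypraios and Guţă [5] asked whether far fewer settings can be used with no loss of statistical accuracy, provided that the full counts are kept. Their simulations suggested that this is so. They proved that $O(r\log d)$ bases suffice for rank-$r$ states with equal eigenvalues, when the bases are Haar random and hence highly entangled. For local measurements they proposed to reach $O(\log d)$ settings through a conjecture: the smallest eigenvalue of the Fisher information of the Pauli design stays bounded away from zero, over all states of a fixed rank.

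Three properties are wanted here: local measurements, few settings, and optimal error. For arbitrary pure states, later work has obtained them two at a time.

- A constant number of Haar random bases is nearly optimal at all pure states [6] (see also [7]). Cho and Kim [8] reach infidelity $\epsilon$ with $O(d/\epsilon)$ copies and polylogarithmically many settings, using entangling circuits of depth $O(\log n)$.
- With local measurements, Grewal et al. [10] improved the bound $\tilde O(3^n/\epsilon)$ of [9] to $\tilde O(d/\epsilon)$ copies. They use exponentially many settings.
- Sets of $2n+1$ product bases identify generic pure states [11–13], but come without a worst-case error bound.

In the related problem of certification, $O(n)$ product bases work well for almost all target states [14, 15], whereas some targets are exponentially hard for nonadaptive local measurements [16].

In this paper we obtain all three properties together. We measure the ions along randomly rotated axes, in $O(\log d)$ settings. For every pure state, the asymptotic mean square error (MSE) is then with high probability within a factor $1+\delta$ of the collective optimum (Theorem 3.1). We also give an estimator whose infidelity, for any sample size, is with high probability at most

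$$(1+\delta)\frac dN+\frac{e^{(2+\delta)n}}{N^2}\tag{1}$$

(Theorem 4.1). For small $\delta$ the second term is negligible once $N\geq d^{1.89}$.

The explanation differs from the one proposed in [5]. The eigenvalue conjecture fails at the GHZ state, and no choice of few product bases avoids this kind of failure. What we show is that small eigenvalues are too rare to affect the MSE. Only $O((4/3)^n)$ eigenvalues fall noticeably below the optimal value, and none falls below approximately $(2/e)^n$. Their contribution to the error is therefore about $(2e/3)^n$, which is negligible compared with $2^n$ because $e<3$. We also prove that the rate $(2/e)^n$ is optimal, and that the restriction to pure states is necessary.

## 2. Multiple Ions Tomography with Randomly Rotated Settings

A *local setting* $\mathbf s$ is a tensor product of $n$ orthonormal bases of $\mathbb C^2$. We write $z_o$ for its basis vectors, $v_o=\langle z_o,v\rangle$ for the coordinates of a vector, and $p_\rho(o|\mathbf s)=\langle z_o,\rho z_o\rangle$ for the outcome probabilities. A *design* $\mathcal S$ is a list of $k$ settings, fixed before the experiment. Each is measured $N/k$ times.

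Let $X$ be tangent at $\rho$ to the manifold of states of the same rank. The Fisher information and the weight matrix of the Frobenius distance are the quadratic forms

$$I(\rho|\mathbf s)[X]=\sum_{o:\,p_\rho(o|\mathbf s)>0}\frac{\langle z_o,Xz_o\rangle^2}{p_\rho(o|\mathbf s)},\qquad G[X]=\|X\|_2^2 .$$

Put $F(\mathbf s)=G^{-1/2}I(\rho|\mathbf s)G^{-1/2}$ and $F(\mathcal S)=k^{-1}\sum_{\mathbf s\in\mathcal S}F(\mathbf s)$. As in [5], the asymptotic MSE $\mathbb E\|\hat\rho-\rho\|_2^2$ of an efficient estimator is $\mathrm{Tr}\,F(\mathcal S)^{-1}/N$.

For a pure state $\rho=\psi\psi^*$ the tangent vectors are $X=w\psi^*+\psi w^*$ with $w\perp\psi$, and $G[X]=2\|w\|^2$. We regard $\mathbb C^d$ as a real space with inner product $\mathrm{Re}\langle\cdot,\cdot\rangle$. Suppose that all $\psi_o$ are nonzero, and let $g_o=\psi_o/|\psi_o|$. The quadratic form of $F(\mathbf s)$ is $2\sum_o(\mathrm{Re}\,\bar g_ow_o)^2$, so on $\psi^\perp$ we have

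$$F(\mathbf s)=\mathbf 1+J_{\mathbf s},\qquad (J_{\mathbf s}w)_o=g_o^2\,\bar w_o .\tag{2}$$

The map $J_{\mathbf s}$ is a real orthogonal reflection. It preserves $\psi^\perp$ and has trace zero there. The $2(d-1)$ eigenvalues of $F(\mathcal S)$ thus have mean one, and

$$\mathrm{Tr}\,F(\mathcal S)^{-1}\geq2(d-1).\tag{3}$$

This is the Gill–Massar bound [17]. The squared Frobenius distance between pure states is twice their infidelity, so (3) also matches the collective optimum quoted above.

We now describe the design. A *random frame* consists of independent Haar unitaries $U_1,\dots,U_n$ on $\mathbb C^2$. It defines the *random product basis* $|x\rangle=\bigotimes_iU_i|x_i\rangle$, $x\in\{0,1\}^n$. Its *star* consists of $2n+1$ Pauli settings in the rotated axes. In the central setting all ions are measured along $z$. In each of the others, one ion is measured along $x$ or $y$ instead. These are the settings of [11, 13, 14], placed in a random frame.

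The design $\mathcal S(K,b)$ consists of $K$ stars and $B=bn$ further random product bases, all independent. It has $k=K(2n+1)+bn$ settings. For a given $\psi$, all amplitudes are almost surely nonzero.

*With high probability* (whp) will mean with probability $1-o(1)$ as $n\to\infty$, uniformly in the state and in $N$. As in [5], the state is arbitrary but does not depend on the random draw of the design.

## 3. An Optimal Bound for the MSE

Our main result is that this design attains (3), up to a factor arbitrarily close to one.

**Theorem 3.1.** *For every $\delta\in(0,1)$ there are integers $K,b$ such that, for every pure state $\psi$ of $n$ ions, the design $\mathcal S=\mathcal S(K,b)$ has the following properties with high probability.*

*(i) $\mathrm{Tr}\,F(\mathcal S)^{-1}\leq(1+\delta)\,2(d-1)$.*

*(ii) $\lambda_{\min}(F(\mathcal S))\geq e^{-\delta n}(2/e)^n$.*

*(iii) Every density matrix $\sigma$, of any rank, satisfies*

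$$1-\langle\psi,\sigma\psi\rangle\leq e^{\delta n}(e/2)^n\max_{\mathbf s\in\mathcal S}\|p_\sigma(\cdot|\mathbf s)-p_\psi(\cdot|\mathbf s)\|_1 .$$

Part (iii) shows that the design also determines $\psi$ among all states, so that purity can be checked from the data.

The proof is in Appendix A. The $B$ independent bases control all but $O((4/3)^n)$ eigenvalues, and the stars control the smallest one. A star measures the relative phase of $\psi$ across each edge of the hypercube $\{0,1\}^n$. Huang, Preskill and Soleimanifar [14] related the strength of this information to the spectral gap of a Markov chain with stationary law $|\psi_x|^2$.

For an arbitrary state we do not bound that gap. Instead we apply the canonical path method [18] to a subset of *regular* outcomes. The main step is to show that in a random frame every fixed vector, and not only $\psi$, is almost entirely supported on the outcomes that are regular for $\psi$. A constant number of frames then covers the whole Hilbert space.

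### 3.1. Pauli settings and the smallest eigenvalue

Let $u=\bigotimes_iu_i$ and $v=\bigotimes_iu_i^\perp$ be unit product vectors. Consider the GHZ state $\psi=(u+v)/\sqrt2$ and the direction $w=i(u-v)/\sqrt2$, which changes its relative phase. We have $\mathrm{Re}\,\bar\psi_ow_o=-\mathrm{Im}\,\bar v_ou_o$, and the modulus of this number is at most $\min(|u_o|,|v_o|)\,|u_o+v_o|$. Hence, for every local setting,

$$\mathrm{Re}\langle w,F(\mathbf s)w\rangle\leq4\sum_o|u_ov_o|=4\prod_{i=1}^n\sin\theta_i ,\tag{4}$$

where $\theta_i$ is the angle between the Bloch vector of $u_i$ and the axis measured on ion $i$.

For $u=|0\cdots0\rangle$ the product vanishes at every Pauli setting that contains a $z$. The full Pauli design therefore has $\lambda_{\min}\leq4(2/3)^n$, so the conjecture of [5] does not hold for all states. The same example shows that Theorem 3.1(ii) is sharp.

**Proposition 3.2.** *For every $\delta\in(0,1)$ there is $c>0$ with the following property. For any fixed or random design with at most $e^{cn}$ local settings, there is a pure state at which $\lambda_{\min}(F(\mathcal S))\leq e^{\delta n}(2/e)^n$ with high probability.*

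*Proof.* Draw the $u_i$ independently and uniformly. In any setting the $\cos\theta_i$ are independent and uniform on $[-1,1]$, so $\mathbb E\sin^\alpha\theta_i=1+\alpha\log(2/e)+O(\alpha^2)$. By Markov's inequality with a small $\alpha>0$, the right side of (4) exceeds $e^{\delta n}(2/e)^n$ with probability $O(e^{-2cn})$, for some $c>0$. A union bound over the settings and Fubini's theorem give a suitable fixed $u$. ∎

## 4. Asymptotic vs Finite Sample Errors

The Fisher information describes the limit $N\to\infty$ at fixed $n$. Since it has exponentially small eigenvalues, this limit could in principle be approached very slowly. The next theorem controls the error at finite $N$.

**Theorem 4.1.** *The integers $K,b$ in Theorem 3.1 can be chosen so that the following also holds. There is an estimator $\hat\psi$, computable in time polynomial in $d$ and $N$, such that for every pure state $\psi$ and every multiple $N$ of $k$,*

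$$1-|\langle\hat\psi,\psi\rangle|^2\leq(1+\delta)\frac dN+\frac{e^{(2+\delta)n}}{N^2}$$

*with high probability over the design and the data.*

Consequently $(1+\delta)d/\epsilon+e^{(1+\delta)n}/\sqrt\epsilon$ copies suffice for infidelity $\epsilon$, and the number of settings does not depend on $\epsilon$. For small $\delta$ this improves exponentially on the $\tilde O(3^n/\epsilon)$ of [9] at every accuracy. For $\epsilon\leq d^{-0.89}$ it matches the collective optimum, including the leading constant. At coarser accuracy the bound of [10] is smaller, at the price of exponentially many settings.

The estimator is constructed in Appendix B, in three stages. First, within each star, we add up estimated phase differences along many paths and average the results. Propagating phases on a graph is familiar from phase retrieval [19], and our level-by-level error analysis is related to the recursion in [10]. Second, we merge the $K$ partial estimates by solving an eigenvalue problem. Third, we improve the result by reflecting it in the observed amplitudes of the remaining bases. Each iteration uses fresh bases, as in [8, 20].

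## 5. Pure vs Mixed States

With Haar random bases, a rank-$r$ state with equal eigenvalues has $\mathrm{Tr}\,F^{-1}=O(rd)$ [5]. With few local settings this is already impossible at rank two. A product component of the state has exponentially small amplitudes on most outcomes, where it is masked by the shot noise of the other components.

**Proposition 5.1.** *Fix $r\geq2$ and $\delta\in(0,1)$. For any fixed or random design with at most $e^{\delta^2n/32}$ local settings, there is a state with $r$ equal nonzero eigenvalues at which, with high probability,*

$$\mathrm{Tr}\,F(\mathcal S)^{-1}\geq e^{(1-\delta)n}.$$

*Proof.* Let $\rho=Q/r$, where $Q$ projects onto the span of a uniformly random product vector $u$ and $r-1$ independent Haar unit vectors. If $v$ is one of the latter, then $p_\rho(o|\mathbf s)\geq|v_o|^2/r$.

For $0<\alpha\leq1/2$ we have $\mathbb E|u_o|^{2\alpha}=(1+\alpha)^{-n}\leq e^{(\alpha^2-\alpha)n}$. Also $\mathbb E|v_o|^{-2\alpha}\leq2d^\alpha$, because $|v_o|^2$ has density at most $d$. Taking $\alpha=\delta/4$ gives

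$$\mathbb P\left(|u_o|^2/|v_o|^2>e^{\delta n/2}(2/e)^n\right)\leq2e^{-\delta^2n/16}.$$

So whp this event occurs for at most $d/4$ outcomes in the whole design.

The vectors $w\in\ker Q$ that vanish on these outcomes form a space of real dimension at least $d$. For such $w$, the matrix $X=wu^*+uw^*$ is tangent at $\rho$, and every $\mathbf s\in\mathcal S$ satisfies

$$I(\rho|\mathbf s)[X]\leq4r\sum_o|w_o|^2\frac{|u_o|^2}{|v_o|^2}\leq2r\,e^{\delta n/2}(2/e)^n\,G[X].$$

Thus $F(\mathcal S)$ has at least $d$ eigenvalues no larger than $2re^{\delta n/2}(2/e)^n$, which gives the bound. Fubini's theorem provides a fixed $\rho$. ∎

## 6. Conclusions

We have determined at which fixed ranks a logarithmic number of local settings can match entangled measurements in asymptotic MSE at every state. This is possible at rank one, where $O(\log d)$ randomly rotated settings attain the collective optimum. At every higher rank the worst-case MSE is at least $d^{1.44}/N$.

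We do not know whether the second term in (1) is necessary, or whether a constant number of product bases would suffice. It is also open whether one small design can be efficient at all pure states simultaneously. Finally, our constants are large, and the results make no prediction for small numbers of ions.

## References

[1] H. Häffner et al., *Nature* **438**, 643 (2005).

[2] M. Hayashi, *J. Phys. A* **31**, 4633 (1998).

[3] D. Gross, Y.-K. Liu, S. T. Flammia, S. Becker and J. Eisert, *Phys. Rev. Lett.* **105**, 150401 (2010).

[4] S. T. Flammia, D. Gross, Y.-K. Liu and J. Eisert, *New J. Phys.* **14**, 095022 (2012).

[5] A. Acharya, T. Kypraios and M. Guţă, *New J. Phys.* **18**, 043018 (2016).

[6] B. Xiao, Z. Yang and H. Zhu, Near-optimal multiparameter pure-state metrology with a constant number of bases, arXiv:2611.17281.

[7] W. Li and J. Liu, The exact information cost of randomized measurements in quantum metrology, arXiv:2611.00599.

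[8] G. Cho and D. Kim, Shadow bootstrapping: nearly minimal-setting pure-state tomography with shallow Clifford measurements, arXiv:2611.06073.

[9] M. Guţă, J. Kahn, R. Kueng and J. A. Tropp, *J. Phys. A* **53**, 204001 (2020).

[10] S. Grewal, M. Gupta, W. He, A. Sen and M. Singhal, Nearly time-optimal pure state tomography with Pauli measurements, arXiv:2601.04444.

[11] J. Wang et al., Scalable quantum tomography with fidelity estimation, arXiv:1712.03213.

[12] L. Pereira, L. Zambrano and A. Delgado, Scalable estimation of pure multi-qubit states, arXiv:2107.05691.

[13] V. Gonzalez Avella et al., Efficient state estimation on quantum processors, arXiv:2510.16117.

[14] H.-Y. Huang, J. Preskill and M. Soleimanifar, Certifying almost all quantum states with few single-qubit measurements, *Proc. FOCS* (2024).

[15] A. Coladangelo, J. Li and J. Slote, Robust quantum state certification and uncertainty principles for total influence, arXiv:2607.27184.

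[16] M. Gupta, W. He and R. O'Donnell, Few single-qubit measurements suffice to certify any quantum state, preprint (2025).

[17] R. D. Gill and S. Massar, *Phys. Rev. A* **61**, 042312 (2000).

[18] A. Sinclair, *Combin. Probab. Comput.* **1**, 351 (1992).

[19] B. Alexeev, A. S. Bandeira, M. Fickus and D. G. Mixon, *SIAM J. Imaging Sci.* **7**, 35 (2014).

[20] P. Netrapalli, P. Jain and S. Sanghavi, *IEEE Trans. Signal Process.* **63**, 4814 (2015).

[21] J. A. Tropp, *Found. Comput. Math.* **12**, 389 (2012).

[22] R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018), Chapter 2.

## Appendix A. Proof of Theorem 3.1

Let $\gamma\in(0,1/25)$ be a constant, small compared with $\delta$, and put

$$t=\gamma n,\qquad\eta=e^{-\gamma^2n/4},\qquad K=\lceil8/\gamma^2\rceil .$$

The integer $b$ is chosen last, and $n$ is assumed large.

***Small amplitudes.*** We begin with the estimate from which the constant $e$ arises.

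**Lemma A.1.** *Let $A\geq0$ be a nonzero operator on $\ell\leq n$ qubits. Let $z$ be a product of independent uniform unit vectors, and $\beta=\langle z,Az\rangle/\mathrm{Tr}A$. Then $\mathbb E\beta^{-\alpha}\leq(1-\alpha)^{-\ell}$ for $0<\alpha<1$, and $\mathbb P(\beta<e^{-\ell-t})\leq\eta$.*

*Proof.* If $\ell=1$ and $A$ has rank one, then $\beta$ is uniform on $[0,1]$. The general one-qubit case follows by convexity. For $\ell>1$, put $A'=\langle z_\ell|A|z_\ell\rangle$ and $z'=z_1\otimes\dots\otimes z_{\ell-1}$. Then

$$\beta=\frac{\mathrm{Tr}A'}{\mathrm{Tr}A}\cdot\frac{\langle z',A'z'\rangle}{\mathrm{Tr}A'} .$$

Apply induction to the second factor given $z_\ell$, and the one-qubit case to the first. The tail bound is Markov's inequality with $\alpha=\gamma/2$, using $(1-\alpha)^{-1}\leq e^{\alpha+\alpha^2}$. ∎

***Regular outcomes.*** For $x\in\{0,1\}^n$ and $0\leq\ell\leq n$, the *subcube of level $\ell$* containing $x$ is

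$$C_\ell(x)=\{z:\ z_i=x_i\text{ for all }i>\ell\}.$$

Given a positive function $q$ on the cube, let $q(C)$ be its sum over $C$, and put $q_\ell(x)=q(C_\ell(x))$. The *path* from $x$ to $y$ visits the points

$$x^\ell_y=(y_1,\dots,y_\ell,x_{\ell+1},\dots,x_n),\qquad\ell=0,\dots,n .$$

Its *step $\ell$* goes from $x_y^\ell$ to $x_y^{\ell+1}$, and is either trivial or an edge. Define

$$Y(x)=\left\{y:\ q(x_y^\ell)\geq e^{-\ell-t}q_\ell(x)\text{ for all }\ell\right\},\qquad Z_i(x)=\frac1{\beta_i(1-\beta_i)},$$

where $\beta_i=q_{i-1}(x)/q_i(x)$. We call $x$ *$(q,t)$-regular* if

$$|Y(x)|\geq\tfrac34d\qquad\text{and}\qquad\prod_{i>\ell}Z_i(x)\leq e^{2(n-\ell)+2t}\quad\text{for all }\ell .\tag{A.1}$$

The second condition is needed only in Appendix B, through the following consequence. We have $q_n/q_\ell(x)=\prod_{i>\ell}Z_i\cdot\prod_{i>\ell}(1-\beta_i)$, and the last product sums to one over $x_{\ell+1},\dots,x_n$. Summing over the subcubes of level $\ell$ that contain a regular point, we get

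$$\sum_C\frac1{q(C)}\leq\frac{e^{2(n-\ell)+2t}}{q_n}.\tag{A.2}$$

**Lemma A.2.** *Fix a nonzero $A\geq0$. In a random frame let $q(x)=\langle x|A|x\rangle$, and let $P$ project onto the span of the $(q,t)$-regular basis vectors. Then $\mathbb E(\mathbf 1-P)\leq5n\eta\,\mathbf 1$.*

*Proof.* Fix a unit vector $\phi$. Measure its qubits in the order $n,\dots,1$, drawing $U_i$ just before qubit $i$ is measured. We must bound the probability that the outcome $x$ is not regular.

Let $y$ be independent and uniform, and let $\mathcal F_\ell$ be generated by $(U_i,x_i)_{i>\ell}$. Then $U_1,\dots,U_\ell$ and $y$ are independent of $\mathcal F_\ell$. Let $A_\ell$ be the operator on the first $\ell$ qubits obtained by compressing $A$ with the vectors $U_i|x_i\rangle$, $i>\ell$. It is $\mathcal F_\ell$-measurable.

Given $\mathcal F_\ell$, the ratio $q(x_y^\ell)/q_\ell(x)$ is the variable $\beta$ of Lemma A.1 for $A_\ell$. Hence $\mathbb P(y\notin Y(x))\leq n\eta$, and Markov's inequality gives $\mathbb P(|Y(x)|<3d/4)\leq4n\eta$.

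Next, $1/Z_i$ is the product of the two diagonal entries, in the basis $U_i$, of an $\mathcal F_i$-measurable qubit state. The Cauchy–Schwarz inequality and Lemma A.1 give $\mathbb E[Z_i^{\alpha/2}|\mathcal F_i]\leq(1-\alpha)^{-1}$. Iterating and applying Markov's inequality as before, the second condition in (A.1) fails with probability at most $\eta$ for each $\ell<n$. ∎

***Combining the frames.*** Let $P_1,\dots,P_K$ be the projections of Lemma A.2 for $K$ independent frames and the same $A$.

**Lemma A.3.** *For each unit vector $\psi$ the following holds whp, uniformly in $A$. We have $\|(\mathbf 1-P_j)\psi\|^2\leq\sqrt\eta$ for all $j$. Moreover, for all projections $\tilde P_j\geq P_j$, the operator*

$$H=\sum_jH_j,\qquad H_j=\|\tilde P_j\psi\|^2\tilde P_j-\tilde P_j\psi\psi^*\tilde P_j ,$$

*satisfies $H\psi=0$ and $H\geq(\mathbf 1-\psi\psi^*)/(5K)$.*

*Proof.* The first claim is Markov's inequality. Put $Q_j=\mathbf 1-P_j$. By independence,

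$$\mathbb E\|Q_K\cdots Q_1\|_2^2\leq d(5n\eta)^K=o(1),$$

so whp $\|Q_K\cdots Q_1\|\leq1/2$. Since $\mathbf 1-Q_K\cdots Q_1=\sum_jQ_K\cdots Q_{j+1}P_j$, every unit vector $v$ then has $\sum_j\|P_jv\|\geq1/2$. Thus $\sum_jP_j\geq\mathbf 1/(4K)$.

Clearly $H\psi=0$. For a unit vector $v\perp\psi$ we have $|\langle\psi,\tilde P_jv\rangle|^2\leq\|Q_j\psi\|^2$. Therefore $\langle v,Hv\rangle\geq(1-\sqrt\eta)/(4K)-K\sqrt\eta\geq1/(5K)$. ∎

***The smallest eigenvalue.*** Take $A=\psi\psi^*$ and $\tilde P_j=P_j$. In frame $j$ write $q(x)=p_x=|\psi_x|^2$, and let $R$ be the regular set. For an edge $f=\{z,z'\}$, let $\Pi_f$ project onto the line in $\mathrm{span}(|z\rangle,|z'\rangle)$ that is orthogonal to $\psi$. Put $D_j=\sum_f\Pi_f$. For any vector $v$, with $h_x=v_x/\psi_x$,

$$\langle v,H_jv\rangle=\frac12\sum_{x,x'\in R}p_xp_{x'}|h_x-h_{x'}|^2,\qquad\|\Pi_fv\|^2=\frac{p_zp_{z'}}{p_z+p_{z'}}|h_z-h_{z'}|^2 .$$

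For $x,x'\in R$, the set $Y(x)\cap Y(x')$ has at least $d/2$ elements. Averaging $|h_x-h_{x'}|^2\leq2|h_x-h_y|^2+2|h_{x'}-h_y|^2$ over this set gives

$$\langle v,H_jv\rangle\leq\frac4d\sum_{x\in R}\sum_{y\in Y(x)}p_x|h_x-h_y|^2\leq\frac{4n}d\sum_{x\in R}\sum_{y\in Y(x)}p_x\sum_{\ell<n}\left|h_{x_y^\ell}-h_{x_y^{\ell+1}}\right|^2 .$$

Suppose that an oriented edge $(z,z')$ occurs here as step $\ell$. Then $x\in C_\ell(z)$, and the first $\ell+1$ bits of $y$ are determined. The sum of $p_x/d$ over these pairs $(x,y)$ is at most $2^{-\ell-1}q_\ell(z)$. By the definition of $Y(x)$, both $p_z$ and $p_{z'}$ are at least $e^{-\ell-1-t}q_\ell(z)$. The sum is therefore at most $e^t(e/2)^n\min(p_z,p_{z'})$.

Each edge has two orientations, and $\min(p_z,p_{z'})\leq2p_zp_{z'}/(p_z+p_{z'})$. Hence $H_j\leq16ne^t(e/2)^nD_j$, and Lemma A.3 gives, whp,

$$\mathbf 1-\psi\psi^*\leq80Kn\,e^t(e/2)^n\sum_jD_j .\tag{A.3}$$

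We now relate $D_j$ to the measurements. For an edge $f$ in direction $i$, the six Pauli eigenvectors of $\mathrm{span}(|z\rangle,|z'\rangle)$ are outcomes of the central setting and of the two settings that alter ion $i$. Different edges in direction $i$ use different outcomes.

Let $a$ and $c$ be the restrictions of $\psi$ and $w$ to $f$, and put $X_f=ac^*+ca^*$. Each of the six outcomes has probability at most $\|a\|^2$. The squares of the six expectations of $X_f$ add up to $\|X_f\|_2^2+(\mathrm{Tr}X_f)^2\geq2\|a\|^2\|\Pi_fw\|^2$. These outcomes therefore contribute at least $\|\Pi_fw\|^2$ to the three quadratic forms $F(\mathbf s)$ at $w$.

The central setting is used for $n$ directions, so $\sum_jD_j\leq nkF(\mathcal S)$ on $\psi^\perp$. By (A.3),

$$\lambda_{\min}(F(\mathcal S))\geq e^{-2t}(2/e)^n,\tag{A.4}$$

which proves (ii).

Also, $\Pi_f$ is a linear combination of the six outcome projections, with coefficients of modulus at most one. Hence

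$$\mathrm{Tr}\,\sigma D_j=\mathrm{Tr}(\sigma-\psi\psi^*)D_j\leq3n\max_{\mathbf s}\|p_\sigma(\cdot|\mathbf s)-p_\psi(\cdot|\mathbf s)\|_1 ,$$

and (iii) follows from (A.3).

***The remaining eigenvalues.*** Let $\bar J=\mathbb EJ_{\mathbf s}$, where $\mathbf s$ is a random product basis. In the standard basis $J_{\mathbf s}w=M_{\mathbf s}\bar w$, with $M_{\mathbf s}=\sum_og_o^2z_oz_o^T$.

For a uniformly random product vector $z$, the operator $\mathbb E(zz^*)^{\otimes2}$ is $3^{-n}$ times a projection. So every matrix $W$ satisfies

$$|\mathrm{Tr}\,W^*\mathbb EM_{\mathbf s}|\leq d\,\mathbb E|\mathrm{Tr}\,W^*zz^T|\leq d\,3^{-n/2}\|W\|_2 .$$

Regarding $\bar J$ as a symmetric operator on $\mathbb R^{2d}$, we conclude that

$$\mathrm{Tr}\,\bar J^2=2\|\mathbb EM_{\mathbf s}\|_2^2\leq2(4/3)^n .\tag{A.5}$$

***End of the proof.*** The matrix Hoeffding inequality [21, Theorem 1.3] states that independent centred symmetric $m\times m$ matrices with $\|X_j\|\leq2$ satisfy

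$$\mathbb P\Big(\Big\|\frac1B\sum_{j=1}^BX_j\Big\|\geq u\Big)\leq2m\,e^{-Bu^2/32}.$$

Take $u=\delta/10$, and choose $b\geq32/u^2$ so large that $k/B\leq1+u$. Then whp the average of $J_{\mathbf s}$ over the $B$ independent bases is within $u$ of $\bar J$ in operator norm. By (2), on $\psi^\perp$,

$$F(\mathcal S)\geq\frac Bk\left((1-u)\mathbf 1+\bar J\right).$$

By (A.5), all but $2u^{-2}(4/3)^n$ eigenvalues of $F(\mathcal S)$ are at least $(1-2u)/(1+u)$. Using (A.4) for the others,

$$\mathrm{Tr}\,F(\mathcal S)^{-1}\leq\frac{1+u}{1-2u}\,2(d-1)+\frac2{u^2}\,e^{2\gamma n}\Big(\frac{2e}3\Big)^n .$$

The first coefficient is at most $1+\delta/2$. The last term is $o(d)$, since $2\gamma<\log(3/e)$. This proves (i). ∎

## Appendix B. Proof of Theorem 4.1

***Conventions.*** We may assume that $N\geq e^{(1+\delta/2)n}$, since otherwise the claimed bound exceeds one. We write $X\lesssim Y$ if $X\leq e^{c_0\gamma n}Y$ for large $n$, where $c_0$ is an absolute constant. This absorbs polynomials in $n$ and constants depending on $K$ and $b$. Put

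$$\Delta=e^{-n/200}\frac dN+\frac{e^{2n}}{N^2},\qquad M=(e/2)^{n/50}.$$

Since $\gamma$ can be taken arbitrarily small, squared errors that are $\lesssim\Delta$ are harmless. By Markov's inequality, a nonnegative variable with mean $\lesssim Y$ is itself $\lesssim Y$ whp. If a step of the estimator is undefined, it returns an arbitrary state.

For a real random variable write $X^\circ=X-\mathbb EX$. Let $\|X^\circ\|_*$ be the least $\sigma$ such that $\mathbb Ee^{\lambda X^\circ}\leq e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. We use the following standard facts [22]. This quantity is a norm, and its square is subadditive over independent sums. It gives Gaussian tail bounds and bounds the fourth moment by $O(\|X^\circ\|_*^4)$. Conversely, a tail bound $\mathbb P(|X|>u)\leq4e^{-u^2/\sigma^2}$ implies $\|X^\circ\|_*=O(\sigma)$.

We call a centred random vector $w$ *diffuse* if

$$\mathbb E\|w\|^2\lesssim\frac dN\qquad\text{and}\qquad\|\mathrm{Re}\langle a,w\rangle\|_*^2\lesssim\frac MN\|a\|^2\quad\text{for all }a .\tag{B.1}$$

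In each setting we use only a Poisson number of the outcomes, with mean $L=(1-1/n)N/k$. Whp enough outcomes are available, so we may treat all counts as independent Poisson variables. Frequencies $\hat p$ are counts divided by the mean sample size.

If $X$ is Poisson with mean $\lambda$, then

$$\mathbb P\big(|\sqrt X-\sqrt\lambda|\geq u\big)\leq2e^{-u^2},\qquad|\mathbb E\sqrt X-\sqrt\lambda|\leq\min(2,\lambda^{-1/2}).\tag{B.2}$$

The first inequality follows from Chernoff's bound. The second follows from the first and the identity $\mathbb E(\sqrt X-\sqrt\lambda)^2=2\sqrt\lambda(\sqrt\lambda-\mathbb E\sqrt X)$. By the central limit theorem and (B.2), $\mathrm{Var}\sqrt X\to1/4$ as $\lambda\to\infty$.

***Selecting outcomes in a star.*** Fix one of the $K$ frames and write $\psi_x=\sqrt{p_x}\,e^{i\varphi_x}$. Split the sample of the central setting at random into two independent halves, and let $\tilde p$ be the frequencies in the first half. Put

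$$\tau=e^t/L,\qquad q=p+\tau,\qquad\tilde q=\tilde p+\tau .$$

By (B.2), whp $|\sqrt{\tilde q}-\sqrt q|=O(\sqrt{n/L})$ at every point, and hence $|\log(\tilde q/q)|\leq1/n$. On this event every $(q,t)$-regular point is $(\tilde q,t+2)$-regular.

From now on, $Y(x)$ and the regular set $R$ refer to $(\tilde q,t+2)$, so they are computed from the data. Let $\tilde P$ be the projection associated with $R$. The function $q$ comes from the fixed operator $A=\psi\psi^*+\tau\mathbf 1$, so Lemma A.3 applies to the projections $\tilde P_1,\dots,\tilde P_K$. We condition on the $K$ frames and the first halves, and assume that these high probability events hold.

By (A.2), the subcubes of level $\ell$ that meet $R$ satisfy

$$\sum_C1/\tilde q(C)\lesssim e^{2(n-\ell)} .\tag{B.3}$$

Put $\tau_\ell=4\tau e^{\ell+t+2}$ and $R'=\{x\in R:\ \tilde q_\ell(x)\geq\tau_\ell\text{ for all }\ell\}$. If $\tilde q(C)<\tau_\ell$, then $\tilde q(C)\leq\tau_\ell^2/\tilde q(C)$. Since $p\leq2\tilde q$, (B.3) gives

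$$p(R\setminus R')\lesssim\sum_\ell\tau_\ell^2e^{2(n-\ell)}\lesssim e^{2n}/N^2 .\tag{B.4}$$

For small $\gamma$ this mass is $o(1)$. Since $p(R)\geq1-\sqrt\eta$, it follows that $\tilde q(R')\geq1/2$.

Call the path from $x$ to $y$ *admissible* if $x\in R'$ and $y\in Y(x)$. Its vertices have $\tilde q\geq4\tau$, and hence $p\geq\tilde q/2$. If $f=(z,z')$ is its step $\ell$, then $p_f=\min(p_z,p_{z'})$ satisfies

$$p_f\geq\tau,\qquad1/p_f\lesssim e^\ell/\tilde q_\ell(x).\tag{B.5}$$

***Estimating the phases.*** Let $f=(z,z')$ be an edge in direction $i$, with $z_i=0$. Its four outcomes in the two settings that alter ion $i$ give the unbiased estimate

$$\hat c_f=\tfrac12\left[(\hat p_{x+}-\hat p_{x-})+\mathrm i\,(\hat p_{y+}-\hat p_{y-})\right]=\bar\psi_z\psi_{z'}(1+\zeta_f).$$

Here $\mathbb E\zeta_f=0$ and $\mathbb E|\zeta_f|^2\leq1/(Lp_f)$. Bernstein's inequality gives $\mathbb P(|\zeta_f|>u)\leq4e^{-Lp_fu^2/3}$ for $u\leq1$.

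Modulo $2\pi$, we have $\arg\hat c_f=\varphi_{z'}-\varphi_z+\xi_f$, where $\xi_f=\arg(1+\zeta_f)\in(-\pi,\pi]$. We set $\xi_f=0$ if $\hat c_f=0$, and reverse all signs when the edge is reversed. The $\xi_f$ of distinct edges are independent. Since $|\xi_f|\leq\pi\min(1,|\zeta_f|)$ and $\xi_f=\mathrm{Im}\,\zeta_f+O(|\zeta_f|^2)$,

$$|\mathbb E\xi_f|+\|\xi_f^\circ\|_*^2=O\big(1/(Lp_f)\big).\tag{B.6}$$

Because $L\tau=e^t$, whp all edges of admissible paths have $|\zeta_f|\leq1/(10\pi n)$, and so $|\xi_f|\leq1/(10n)$. Call this event $\mathcal E$. Let $\Xi(x,y)$ be the sum of the $\xi_f$ along the path from $x$ to $y$.

Take $x,x'\in R'$ and $y\in Y(x)\cap Y(x')$. Sum $\arg\hat c_f$ along the path from $x'$ to $y$, and subtract the same sum for the path from $x$ to $y$. Modulo $2\pi$, the result is $\varphi_x-\varphi_{x'}+\Xi(x',y)-\Xi(x,y)$. On $\mathcal E$ these angles lie in an arc of length $2/5$, so they have a well defined average $\Phi(x,x')$ over $y$.

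Fix $x_0\in R'$. As $x'$ varies, the angles $\Phi(x,x')-\Phi(x_0,x')$ lie in an arc of length $4/5$. Let $\hat\varphi_x$ be their average with weights $\omega(x')=\tilde q(x')/\tilde q(R')$. On $\mathcal E$, up to an additive constant, $\hat\varphi_x=\varphi_x+\vartheta_x$, where

$$\vartheta_x=\sum_{x'\in R'}\frac{\omega(x')}{|Y(x)\cap Y(x')|}\sum_{y\in Y(x)\cap Y(x')}\big[\Xi(x',y)-\Xi(x,y)\big].\tag{B.7}$$

We define $\vartheta_x$ by (B.7) also outside $\mathcal E$, and do not condition on $\mathcal E$.

The estimate from this star has coordinates $\sqrt{\hat p_x}\,e^{i\hat\varphi_x}$ on $R'$ and zero elsewhere. Here $\hat p$ comes from the second half of the central sample. Write $\sqrt{\hat p_x}=\sqrt{p_x}(1+\mu_x)$.

***The error in one star.*** Let $C$ be a subcube of level $\ell<n$ that meets $R'$. A *$C$-average* is a sum $\Theta=\sum_fa_f\xi_f$ with $0\leq a_f\leq2^{-\ell}$, taken over the edges used as step $\ell$ by admissible paths starting in $C$. There are at most $2^\ell$ such edges. By (B.5) and (B.6),

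$$|\mathbb E\Theta|\lesssim\frac{e^\ell}{N\tilde q(C)},\qquad\|\Theta^\circ\|_*^2\lesssim\frac{(e/2)^\ell}{N\tilde q(C)} .\tag{B.8}$$

At a given level, different subcubes use disjoint sets of edges, unless they are the two halves of one larger subcube. So $\|\cdot\|_*^2$ is subadditive over the subcubes of a level, up to a factor two. By (B.2), the independent variables $\mu_x$ also satisfy (B.8), with $\ell=0$ and $C=\{x\}$.

At most a fraction $2^{-\ell}$ of $Y(x)\cap Y(x')$ has prescribed first $\ell+1$ bits. Grouping (B.7) by steps therefore gives

$$\vartheta_x=\kappa_x-\sum_\ell\Theta_{x,\ell},\qquad\kappa_x=\sum_\ell\ \sum_{C\text{ of level }\ell}\omega(C)\,\Theta'_{x,C}.$$

Here $\Theta_{x,\ell}$ is a $C_\ell(x)$-average, $\Theta'_{x,C}$ is a $C$-average, and $\omega(C)\leq2\tilde q(C)$. There are $2^{n-\ell}$ subcubes of level $\ell$. From (B.8) and (B.3) we obtain the following bounds, with sums over $x\in R'$:

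$$\mathbb E\kappa_x^2\lesssim\frac{(e/2)^n}N+\max_\ell\Big(\frac{2^{n-\ell}e^\ell}N\Big)^2\leq\Delta,$$

$$\sum_xp_x\Big[(\mathbb E\Theta_{x,\ell})^2+\mathbb E(\Theta_{x,\ell}^\circ)^4\Big]\lesssim\frac{e^{2\ell}}{N^2}\sum_C\frac1{\tilde q(C)}\lesssim\Delta,$$

$$\sum_xp_x\,\mathbb E(\Theta_{x,\ell}^\circ)^2\lesssim\Big(\frac e4\Big)^\ell\frac dN .$$

The last two bounds also hold for $\mu_x$, with $\ell=0$. The right side of the last one is at most $\Delta$ when $\ell>n/50$.

Put $\vartheta'_x=-\sum_{\ell\leq n/50}\Theta_{x,\ell}^\circ$. Define $w'_x=\psi_x(\mu_x^\circ+i\vartheta'_x)$ on $R'$, and $w'_x=0$ elsewhere. For a vector $a$, consider the part of $\mathrm{Re}\langle a,w'\rangle$ coming from one level $\ell\leq n/50$ and one subcube $C$. By the triangle and Cauchy–Schwarz inequalities, its squared $\|\cdot\|_*$ norm is at most

$$\sum_{x\in C}|a_x|^2\cdot p(C)\max_{x\in C\cap R'}\|\Theta_{x,\ell}^\circ\|_*^2\lesssim\frac MN\sum_{x\in C}|a_x|^2 .$$

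The same holds for the $\mu_x^\circ$. Summing over subcubes and levels shows that $w'$ is diffuse.

Next we use $|e^{i\vartheta}-1-i\vartheta'|\leq|\vartheta-\vartheta'|+\vartheta'^2/2$ and $|e^{i\vartheta}-1|\leq|\vartheta'|+\min(2,|\vartheta-\vartheta'|)$. They give

$$\big|(1+\mu)e^{i\vartheta}-1-\mu^\circ-i\vartheta'\big|\leq|\mathbb E\mu|+2|\vartheta-\vartheta'|+(\mu^\circ)^2+\vartheta'^2 .$$

By the three bounds above, the expected square of the right side, summed with weights $p_x$, is $\lesssim\Delta$. Adding the discarded mass (B.4), we conclude that whp the estimate from star $j$ is, up to a global phase,

$$\hat\psi_j=\tilde P_j\psi+w_j'+w_j'',\qquad w_j'\text{ diffuse},\qquad\|w_j''\|^2\lesssim\Delta .\tag{B.9}$$

***Merging the stars.*** Let $\phi_0$ be a unit eigenvector for the smallest eigenvalue of

$$\hat H=\sum_j\big(\|\hat\psi_j\|^2\tilde P_j-\hat\psi_j\hat\psi_j^*\big).$$

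This operator does not depend on the global phases. Put $w_j=w_j'+w_j''$, which has norm $o(1)$ whp. Then

$$\hat H=H+E(w)+O\Big(\sum_j\|w_j\|^2\Big),$$

where $E$ is real linear and $\|E(w)\|\leq4\sum_j\|w_j\|$.

By Lemma A.3, the kernel of $H$ is spanned by $\psi$, and its pseudoinverse $H^+$ has norm at most $5K$. First order perturbation theory gives, up to a phase,

$$\phi_0=\psi-H^+E(w)\psi+O_K\Big(\sum_j\|w_j\|^2\Big).$$

Whp $\|w_j\|^4\lesssim(d/N)^2+\Delta\lesssim\Delta$. Hence

$$\phi_0=\psi+u_0+v_0,\qquad u_0=-H^+E(w')\psi\ \text{ diffuse},\qquad\|v_0\|^2\lesssim\Delta .\tag{B.10}$$

***Refinement.*** Let $T=\lceil c_1\gamma n\rceil$, where the absolute constant $c_1$ is so large that $2^{-T}\mathbb E\|u_0\|^2\leq d/N$. Divide the $B$ independent bases into groups of sizes

$$B_1=\dots=B_T=2,\qquad B_{T+1}=n,\qquad B_{T+2}=B_*:=B-2T-n .$$

For a setting $\mathbf s$ define

$$\mathcal R_{\mathbf s}(\phi)_o=2\sqrt{\hat p_o}\ \mathrm{sgn}\,\phi_o-\phi_o ,$$

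where $\mathrm{sgn}\,a=a/|a|$ and $\mathrm{sgn}\,0=0$. This map commutes with global phases. Let $\phi_h$ be the average of $\mathcal R_{\mathbf s}(\phi_{h-1})$ over group $h$. The final estimator is $\hat\psi=\phi_{T+2}/\|\phi_{T+2}\|$, and its infidelity is at most $\|\phi_{T+2}-\psi\|^2$.

Put $\chi_o=\sqrt{\hat p_o}-|\psi_o|$, and let $J_h$ be the average of $J_{\mathbf s}$ over group $h$. Define

$$\nu_h=\frac2{B_h}\sum_{\mathbf s\in\text{group }h}\ \sum_og_o\chi_o^\circ z_o,\qquad u_h=-J_hu_{h-1}+\nu_h,\qquad v_h=\phi_h-\psi-u_h .$$

Given the settings, the $\nu_h$ are centred and independent of each other and of $u_0$. Also $\|J_h\|\leq1$. By (B.2), the second bound in (B.1) therefore holds for all $u_h$ given the settings, uniformly in $h$. So there is a number $\varrho\geq L^{-1/2}$, with $\varrho^2\lesssim M/N$, such that whp $|(u_h)_o|\leq\varrho$ and $|\chi_o|\leq\varrho$ for all $h$ and all outcomes of the $B$ bases.

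***The nonlinear error.*** Let $a\neq0$, $u$, $v$ be complex numbers, $\chi$ real, $g=\mathrm{sgn}\,a$, and $|u|,|\chi|\leq\varrho$. We claim that

$$2(|a|+\chi)\,\mathrm{sgn}(a+u+v)-(a+u+v)=a-g^2\bar u+2g\chi+O\Big(|v|+\min\big(\varrho,\varrho^2/|a|\big)\Big),\tag{B.11}$$

with an absolute constant. By scaling we may take $a=1$. If $\varrho,|v|\leq1/4$, use $\mathrm{sgn}(1+s)=1+i\,\mathrm{Im}\,s+O(|s|^2)$. Otherwise the remainder is at most $4+6\varrho+|v|$ by the triangle inequality, which suffices.

Apply (B.11) in each coordinate, with $a=\psi_o$, $u=(u_{h-1})_o$ and $v=(v_{h-1})_o$. By (B.2), replacing $2g\chi$ with $2g\chi^\circ$ adds an error of the same form. Moreover,

$$\sum_o\min\Big(\varrho^2,\frac{\varrho^4}{|\psi_o|^2}\Big)\leq\varrho^{5/2}\sum_o|\psi_o|^{-1/2}.$$

By Lemma A.1 with $\alpha=1/4$, the last sum has mean at most $(8/3)^n$. So whp, in all $B$ bases, the right side is

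$$\lesssim\Big(\frac MN\Big)^{5/4}\Big(\frac83\Big)^n\leq\frac{e^n}{N^{5/4}}\leq\Big(e^{-n/200}\frac dN\Big)^{3/4}\Big(\frac{e^{2n}}{N^2}\Big)^{1/4}\leq\Delta .$$

Thus $\|v_h\|\leq c_2\|v_{h-1}\|+e^{c_2\gamma n}\sqrt\Delta$ for an absolute constant $c_2$. Since $T=O(\gamma n)$, whp

$$\|v_{T+2}\|^2\lesssim\Delta .\tag{B.12}$$

***The linear error.*** We now also average over the $B$ bases. The settings of group $h$ are independent of $u_{h-1}$, and each $J_{\mathbf s}$ is an isometry. Therefore

$$\mathbb E\|J_hu_{h-1}\|^2\leq\frac{\mathbb E\|u_{h-1}\|^2}{B_h}+\mathbb E\|\bar Ju_{h-1}\|^2 .$$

By (A.5) and the second bound in (B.1), the last term is $\lesssim(4/3)^nM/N$. For small $\gamma$ this is $o(d/N)$. Also $\mathbb E\|\nu_h\|^2=O(d/(LB_h))$. Since $k=O(n)$, we obtain in turn

$$\mathbb E\|u_T\|^2=O(d/L),\qquad\mathbb E\|u_{T+1}\|^2=O(d/N),\qquad\mathbb E\|J_{T+2}u_{T+1}\|^2=o(d/N).\tag{B.13}$$

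***End of the proof.*** It remains to bound $\nu=\nu_{T+2}$. We have $L\geq e^{(1+\delta/3)n}$. By Lemma A.1, whp all but a fraction $o(1)$ of the outcomes in the last group satisfy $L|\psi_o|^2\geq n$. For these outcomes $\mathrm{Var}\,\chi_o=(1+o(1))/(4L)$, and for the others $\mathrm{Var}\,\chi_o\leq2/L$. Given such settings,

$$\mathbb E\|\nu\|^2=\frac4{B_*^2}\sum_{\mathbf s,o}\mathrm{Var}\,\chi_o=(1+o(1))\frac d{LB_*}.$$

Furthermore, $\|\nu\|^2$ is a quadratic form in the independent variables $\chi_o^\circ$, whose fourth moments are $O(L^{-2})$. Its matrix has rank at most $2d$ and norm at most $4/B_*$. Its variance is thus $O(d/(LB_*)^2)$, and Chebyshev's inequality gives $\|\nu\|^2=(1+o(1))d/(LB_*)$ whp.

Choose $b$ so large that $LB_*\geq N/(1+\delta/2)$. Since $\phi_{T+2}-\psi=\nu-J_{T+2}u_{T+1}+v_{T+2}$, the bounds (B.12) and (B.13) give, whp,

$$\|\phi_{T+2}-\psi\|^2\leq\Big(1+\frac\delta2+o(1)\Big)\frac dN+e^{c_3\gamma n}\Delta ,$$

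with an absolute constant $c_3$. Taking $\gamma$ so small that $c_3\gamma<\min(\delta,1/200)$ proves the theorem. ∎
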